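# Gradient-related directions with optimal complexity and their application to restart conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Line-search methods are often safeguarded by a test that compares the search direction with the negative gradient, and falls back on the latter when the test fails. Chan–Renous-Legoubin and Royer introduced such a test with two exponents $p$ and $q$, and bounded the number of iterations that pass it by quantities as small as $\mathcal O(\epsilon^{-1})$. We ask whether any choice of directions can turn these bounds into a bound on the total number of iterations.

The answer rests on a geometric result. Every function that is bounded below and has a Lipschitz gradient admits a descent path of $\mathcal O(\log(1/\epsilon))$ steps to an $\epsilon$-stationary point, in which each step makes a cosine of at least $10^{-6}$ with the negative gradient. If the cosine must be close to one, order $\epsilon^{-2}$ steps can be necessary. It follows that a method choosing its own stepsizes attains the optimal order $\epsilon^{-1-\max\{q,1/r\}}$ from derivatives of order $r$, provided $q\le\min\{p,1\}$ and the test is not too narrow. Orders down to $\epsilon^{-3/2}$ are also attained with the original Armijo backtracking. When $q>p$, no directions improve on gradient descent.

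## 1 Introduction

We consider the unconstrained problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is smooth and possibly nonconvex. For a tolerance $\epsilon\in(0,1)$, we count the iterations needed to reach an $\epsilon$-stationary point, meaning a point such that
$$\|\nabla f(x)\|\le\epsilon .\tag{1.1}$$
Norms are Euclidean, and the constants hidden in $\mathcal O(\cdot)$ depend neither on $\epsilon$ nor on $n$.

The textbook way to make a line-search method converge is to keep the angle between its directions and the negative gradient uniformly acute. Such gradient-related methods need $\mathcal O(\epsilon^{-2})$ iterations [5, 12], an order that is sharp for steepest descent [4]. Additional smoothness allows for faster algorithms. Cubic regularization [17] and some second-order line-search schemes [18] need $\mathcal O(\epsilon^{-3/2})$ iterations, and regularized Taylor models of degree $r$ need $\mathcal O(\epsilon^{-1-1/r})$ [2], which is optimal [3]. These methods do not enforce a uniform angle condition.

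Among methods that do, the best guarantees we know of are very recent. When the Hessian is Lipschitz continuous, suitable stepsizes along the negative gradient give $\mathcal O(\epsilon^{-7/4})$ [11], and a monotone variant loses only a logarithmic factor [13]. First-order information cannot give more [19].

Chan–Renous-Legoubin and Royer [6] proposed a flexible version of the safeguard for nonlinear conjugate gradient, later carried over to other directions and to noisy problems [1]. A direction $d$ is kept at a point with gradient $g$ when
$$g^{\mathrm T}d<-\sigma\|g\|^{1+p}\quad\text{and}\quad\|d\|<\kappa\|g\|^{q}.\tag{1.2}$$
Otherwise the method restarts along $-g$. For $q=(1+p)/2$, they prove that there are $\mathcal O(\epsilon^{-2})$ restarted iterations and $\mathcal O(\epsilon^{-(1+p)})$ other ones. They interpret the second bound as the complexity of an ideal method that never restarts, and they tabulate the orders $\epsilon^{-7/4}$, $\epsilon^{-3/2}$, $\epsilon^{-5/4}$ and $\epsilon^{-1}$.

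This paper asks whether that ideal method exists. The usual analysis of a safeguard concerns the worst directions that it accepts, whereas our question concerns the best ones. It is meaningful even if $f$ is entirely known, since a path along a winding valley might have to turn many times to remain gradient-related. The closest viewpoint that we know of is the minimum-time formulation of first-order methods in [16], where the steps are constrained by a span of gradients.

Our contributions are the following.

- Every $f$ admits a gradient-related descent path of logarithmically many steps to a point satisfying (1.1) (Theorem 3.1). This fails when the angle must be small, and order $\epsilon^{-2}$ steps can then be needed (Theorem 4.2). Thus the constant in an angle condition can change the order of complexity.
- For $q\le p$, and for a large ratio $\kappa/\sigma$ if $q=p$, every order tabulated in [6] is attained at some value of $q$, and so is the optimal order for derivatives of any degree (Corollary 3.1). Here the method selects its stepsizes, subject to a decrease condition.
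- With the backtracking line search of [6] left unchanged, explicit second-order directions attain the order $\epsilon^{-\max\{1+q,3/2\}}$ (Theorem 3.2).
- For $q>p$, which includes $q=(1+p)/2$ whenever $p<1$, no method improves on $\epsilon^{-2}$ (Theorem 4.1).

Our directions are not conjugate gradient directions. The object under study is the test (1.2).

Section 2 sets up the framework, and Section 3 contains the upper bounds. Section 4 gives the lower bounds and compares our results with those of [6]. Section 5 lists what remains open.

## 2 Line-search framework

We first state the method of [6] with an arbitrary candidate direction, then describe a particular second-order candidate.

### 2.1 Restart condition and stepsize rules

**Algorithm 1** (Line search with restart condition)

*Inputs:* $x_0\in\mathbb R^n$, $\epsilon\in(0,1)$, $\sigma\in(0,1]$, $\kappa\ge1$, $p\ge0$, $q\ge0$.

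For $k=0,1,2,\dots$

1. Set $g_k=\nabla f(x_k)$, and stop if $\|g_k\|\le\epsilon$.
2. Choose a candidate $d_k$. If $(g_k,d_k)$ violates (1.2), restart by setting $d_k=-g_k$.
3. Choose $\alpha_k\in(0,1]$, and set $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$.

We study two rules for Step 3.

**Rule (A)** is the Armijo backtracking of [6]. Given $\eta,\theta\in(0,1)$, the stepsize is the largest of $1,\theta,\theta^2,\dots$ such that
$$f(x_k+s_k)<f(x_k)+\eta\, g_k^{\mathrm T}s_k .$$

**Rule (F)** leaves the stepsize free. Given $\mu>0$, the method may select any $\alpha_k\in(0,1]$ such that
$$f(x_k+s_k)\le f(x_k)-\mu\,\epsilon\,\|s_k\|.\tag{2.1}$$

Under an angle condition, the Armijo inequality amounts to a decrease proportional to $\|g_k\|\|s_k\|$. Condition (2.1) replaces $\|g_k\|$ by its lower bound $\epsilon$. Rule (F) serves to separate the effect of the test from that of a particular line search.

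For $u\neq0$, let $\cos(u)=-g^{\mathrm T}u/(\|g\|\|u\|)$. Any $d$ satisfying (1.2) has
$$\cos(d)>\frac{\sigma}{\kappa}\|g\|^{p-q}.\tag{2.2}$$
Conversely,
$$d=\frac\kappa2\|g\|^q\frac{u}{\|u\|}\quad\text{satisfies (1.2) whenever}\quad\cos(u)>\frac{2\sigma}{\kappa}\|g\|^{p-q}.\tag{2.3}$$
For $p=q$, the test is therefore a uniform angle condition together with a normalization of the length.

### 2.2 A second-order direction

The following candidate is meant for Rule (A), with $q\le\min\{p,1\}$ and an $M$-Lipschitz Hessian. Define
$$\bar q=\max\{q,\tfrac12\},\quad \omega=\min\{\eta,\tfrac12\theta(1-\eta)\},\quad\delta=\frac{\omega}{24},\quad A=\max\Big\{8,\sqrt{32M/\omega}\Big\}.$$
Fix $\bar G\in(0,1]$ such that $6\sigma\bar G^{\,p-q}<\delta\kappa$. This is possible if $q<p$, or if $q=p$ and $\kappa/\sigma>144/\omega$.

At the current iterate, let $g$ be the gradient and $H$ the Hessian, and put $G=\|g\|$ and $\lambda_0=AG^{1-\bar q}$. For a set $I\subset\mathbb R$, a subscript $I$ denotes the projection onto the eigenspaces of $H$ with eigenvalues in $I$. There are three types of iterations.

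- *Gradient type.* If $G>\bar G$, take $d=-g$.
- *Flat type.* Otherwise, if $\|g_{(-\infty,\lambda_0]}\|\ge\delta G$, take $u=-g_{(-\infty,\lambda_0]}$.
- *Newton type.* Otherwise, let $\lambda$ be the smallest eigenvalue such that $\|g_{(\lambda_0,\lambda]}\|\ge\delta G$. It exists because $1-\delta^2\ge\delta^2$, and $g_{\{\lambda\}}\ne0$ by minimality. With $e=g_{\{\lambda\}}/\|g_{\{\lambda\}}\|$ and $H^\dagger$ the pseudoinverse, take
$$u=-H^{\dagger}g_{[\lambda,\infty)}-\frac1\lambda\big(g_{(\lambda_0,\lambda)}+\delta G\,e\big).\tag{2.4}$$

In the last two cases, $d$ is obtained from $u$ by the scaling (2.3). The term $\delta Ge$ adds curvature along $u$. Since backtracking starts from a long trial step, this term is used to keep the accepted step from overshooting.

## 3 Complexity analysis

Sections 3.1 and 3.2 deal with Rule (F), and Section 3.3 deals with Rule (A). Our standing assumptions are those of [6].

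**Assumption 3.1.** The gradient of $f$ exists and is $L$-Lipschitz continuous on $\mathbb R^n$, with $L>0$.

**Assumption 3.2.** The gap $\Delta=f(x_0)-\inf f$ is finite.

### 3.1 Decrease lemmas

In this subsection, $F:\mathbb R^n\to\mathbb R$ is any continuously differentiable function and $\tau>0$. We write $v_F(y)=-\nabla F(y)/\|\nabla F(y)\|$, and $B(x,\rho)$ is the closed ball. We will use the elementary inequality
$$\Big\|\frac{u}{\|u\|}-\frac{u'}{\|u'\|}\Big\|\le\frac{2\|u-u'\|}{\|u\|}.\tag{3.1}$$
The first lemma is the standard decrease principle (see, e.g., [8]).

**Lemma 3.1.** *For every $x$ and $\rho>0$, there is $z\in B(x,\rho)$ such that $F(z)\le F(x)-\tau\|z-x\|$, and either $\|z-x\|=\rho$ or $\|\nabla F(z)\|\le\tau$.*

**Proof.** Take a minimizer of $F+\tau\|\cdot-x\|$ over the ball. If it is interior, first-order optimality gives $\|\nabla F(z)\|\le\tau$. ∎

The next lemma is the key to our analysis. It provides a point $y$ from which a lower point lies far ahead in the direction $v_F(y)$. The distance is a fixed fraction of the available radius, regardless of the dimension and of the regularity of $\nabla F$. The statement was suggested by the mean value inequality of Clarke and Ledyaev [7], and the use of nearest points comes from the theory of flow invariance [8].

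**Lemma 3.2.** *Let $\Omega=\{y\in B(x,\rho):F(y)\le F(x)\}$, and suppose that $\|\nabla F\|>\tau$ on $\Omega$. Then there exist $y,z\in\Omega$ such that*
$$F(z)\le F(y)\quad\text{and}\quad v_F(y)^{\mathrm T}(z-y)>\rho/500 .$$

**Proof.** Replacing $F$ by $y\mapsto (F(x+\xi y)-F(x))/\xi$ with $\xi=\rho/500$, we may assume that $x=0$, $F(0)=0$ and $\rho=500$. Write $v=v_F$, $B(\cdot)=B(0,\cdot)$ and $S_t=\{y\in\mathbb R^n:F(y)\le t\}$. Suppose for a contradiction that
$$v(y)^{\mathrm T}(z-y)\le1\quad\text{for all }y,z\in\Omega\text{ with }F(z)\le F(y).\tag{3.2}$$

We begin with a fact about distances. Let $t\le0$ and $w\notin S_t$, and suppose that a nearest point $y$ of $S_t$ to $w$ lies in $B(500)$. Then $F(y)=t$, and the Lagrange condition gives $y-w=\|y-w\|\,v(y)$.

Now consider a line $w(u)=w_0+ue$ along which the nearest points $y_u$ lie in $B(500)$. The function $\phi(u)=\operatorname{dist}(w(u),S_t)$ is Lipschitz, and it is bounded above by $\|w(\cdot)-y_u\|$, with equality at $u$. Hence, for almost every $u$,
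$$\phi'(u)=-v(y_u)^{\mathrm T}e\ \text{ if }\phi(u)>0,\qquad\phi'(u)=0\ \text{ if }\phi(u)=0.\tag{3.3}$$

*Step 1: sublevel sets are thin along their normals.* Let $y,z\in B(100)$ satisfy $F(z)\le F(y)=t\le0$. Consider $w(u)=y+u(y-z)$ for $u\in[0,1]$. We have $\|w(u)\|\le300$ and $\phi(u)\le200$, so (3.3) applies. Since $(1+u)(y-z)=w(u)-z$, we obtain from (3.2), wherever $\phi(u)>0$,
$$(1+u)\phi'(u)=v(y_u)^{\mathrm T}(z-w(u))=v(y_u)^{\mathrm T}(z-y_u)+\phi(u)\le1+\phi(u).$$
Thus $(1+\phi(u))/(1+u)$ is nonincreasing, and $\phi(1)\le1$. In other words, some $z'\in S_t$ lies within distance $1$ of $2y-z$. Applying (3.2) to $y$ and $z'$ gives $v(y)^{\mathrm T}(z-y)\ge-2$. Together with (3.2), this shows that
$$|v(y)^{\mathrm T}(z_1-z_2)|\le3\quad\text{if } y\in B(100),\ F(y)=t\le0,\ z_1,z_2\in S_t\cap B(100).\tag{3.4}$$

*Step 2: choice of a level.* For $t\le0$, define
$$h(t)=\max\{\operatorname{dist}(w,S_t):w\in S_0\cap B(51)\},$$
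with $h(t)=\infty$ if $S_t$ is empty. Then $h(0)=0$, and $h(t)\ge13$ as soon as $t<\min_{B(13)}F$.

Suppose that $h(t)<13$. The nearest points involved in $h(t)$ lie in $B(64)$. Apply Lemma 3.1 with radius $1$ at each of them. The resulting points belong to $\Omega$, so they lie at distance exactly $1$ and belong to $S_{t-\tau}$. Therefore $h(t-\tau)\le h(t)+1$. Among the levels $-\tau,-2\tau,\dots$, we can thus fix one, denoted by $t$, such that $h:=h(t)\in[13,14]$.

*Step 3: contradiction.* Let $w\in S_0\cap B(51)$ attain $h$, and let $y$ be a nearest point of $S_t$ to $w$. Then $y\in B(65)$, $F(y)=t$ and $y-w=h\,v(y)$.

Consider the segment $u\mapsto u(y-w)$, $u\in[0,3]$. It starts at $0\in S_0$ and stays in $B(42)$, so its nearest points in $S_0$ lie in $B(84)$. Both $y$ and $w$ belong to $S_0\cap B(100)$. By (3.3) and (3.4) at level $0$, the distance from the segment to $S_0$ grows at rate at most $3$. Hence some $w'\in S_0$ lies within distance $9$ of $3h\,v(y)$, and $\|w'\|\le51$.

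By the definition of $h$, there are points $z_1,z_2\in S_t\cap B(65)$ within distance $h$ of $w'$ and of $0$, respectively. Then
$$v(y)^{\mathrm T}(z_1-z_2)\ge3h-9-2h\ge4,$$
which contradicts (3.4) at level $t$. ∎

We now show that such a pair of points gives access to another pair at twice the scale. Set
$$a=2\cdot10^{-4},\qquad b=a/32,\qquad K=4/b=640\,000 .$$
For $a',\ell>0$, we call $z$ an *$(a',\ell)$-target of $F$ at $y$* if
$$\|z-y\|\le\ell,\qquad v_F(y)^{\mathrm T}(z-y)\ge a'\ell,\qquad F(z)\le F(y)-a'\tau\ell .$$
We call $y\to y'$ a *move* if $y'\ne y$, $\|\nabla F(y)\|>\tau$, and
$$v_F(y)^{\mathrm T}(y'-y)\ge\tfrac b3\|y'-y\|,\qquad F(y')\le F(y)-b\tau\|y'-y\| .$$

**Lemma 3.3.** *Suppose that $\|\nabla F(x)\|>\tau$ and that $F$ has an $(a,\ell)$-target at $x$. Let $0<\ell'\le2\ell$. Then at most two moves, contained in $B(x,10^6\ell)$ and of length at most $10^6\ell$, lead from $x$ to a point $y$ such that one of the following holds:*

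1. *$\|\nabla F(y)\|\le\tau$;*
2. *$F(y)\le F(x)-\tau\ell$, and $F$ has a $(2a,\ell')$-target at $y$ that lies in $B(x,10^6\ell)$.*

**Proof.** Take $x=0$ and write $v=v_F(0)$. The function $N(y)=v^{\mathrm T}y-b\|y\|$ is superadditive. Let $y_1$ maximize $N$ over the compact set
$$\{y\in B(0,K\ell):F(y)\le F(0)-b\tau\|y\|\}.$$
This set contains the target, so $N(y_1)\ge(a-b)\ell=31b\ell$. In particular, $0\to y_1$ is a move. If $\|\nabla F(y_1)\|\le\tau$ we are done, so assume otherwise.

We claim that every point of
$$Y=\{y_1+e:\ \|e\|\le2\ell,\ F(y_1+e)\le F(y_1)-\tfrac\tau2\|e\|\}$$
can be reached by one move, either from $0$ or from $y_1$. Let $y=y_1+e\in Y$. The decrease condition holds from both starting points, so only the angle needs checking.

If $\|y_1\|=K\ell$, then $v^{\mathrm T}y\ge bK\ell-2\ell=2\ell\ge\frac b3(K+2)\ell$. Hence $0\to y$ is a move.

If $\|y_1\|<K\ell$, put $\hat y=y_1/\|y_1\|$. The vector $\nabla F(y_1)+b\tau\hat y$ is nonzero, so the Lagrange condition gives
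$$v-b\hat y=\nu\,\big(\nabla F(y_1)+b\tau\hat y\big)$$
for some $\nu\ge0$. The left-hand side is nonzero, hence $\nu>0$. Two applications of (3.1) yield $\|v_F(y_1)+v\|\le4b$: the first move has almost reversed the gradient. We distinguish two cases.

- If $v^{\mathrm T}e\ge-16b\ell$, then $N(y)\ge N(y_1)+N(e)\ge(31-16-2)b\ell>0$. Hence $0\to y$ is a move.
- If $v^{\mathrm T}e<-16b\ell$, then $v_F(y_1)^{\mathrm T}e\ge16b\ell-8b\ell\ge4b\|e\|$. Hence $y_1\to y$ is a move.

This proves the claim. Note that $Y\subset B(0,(K+2)\ell)$ and $K+2\le10^6$.

If $Y$ contains a point with $\|\nabla F\|\le\tau$, the first conclusion holds. Otherwise, Lemma 3.1 provides $x'$ with $\|x'-y_1\|=\ell$ and $F(x')\le F(y_1)-\tau\ell$. Consequently,
$$\{y\in B(x',\ell):F(y)\le F(x')\}\subset Y.\tag{3.5}$$
Apply Lemma 3.2 on $B(x',\rho)$ with $\rho=0.4\,\ell'\le0.8\,\ell$, which yields $y$ and $z$. Then apply Lemma 3.1 on $B(z,\rho/1000)$. The resulting point $z'$ lies in $Y$ by (3.5), so $\|z'-z\|=\rho/1000$. Therefore
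$$\|z'-y\|\le2.001\rho\le\ell',\qquad v_F(y)^{\mathrm T}(z'-y)\ge\frac{\rho}{1000},\qquad F(z')\le F(y)-\frac{\tau\rho}{1000}.$$
Since $\rho/1000=2a\ell'$, the point $z'$ is a $(2a,\ell')$-target at $y$. Finally, $y\in Y$ and $F(y)\le F(x')\le F(0)-\tau\ell$. ∎

### 3.2 Main results

We state our main result for local models of $f$. It then covers both the case where $f$ is known and the case where only derivatives at the iterates are available.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $c=10^{-6}$ and $R\in(0,\infty]$. For every $x$, let $F_x$ be a continuously differentiable function such that*
$$\|\nabla F_x-\nabla f\|\le10^{-8}\epsilon\quad\text{on }B(x,R).\tag{3.6}$$
*Then there are steps $s_k=x_{k+1}-x_k$, determined by $\epsilon$, $L$, $R$ and the models at $x_0,\dots,x_k$, such that*
$$0<\|s_k\|\le R,\qquad g_k^{\mathrm T}s_k\le-c\|g_k\|\|s_k\|,\qquad f(x_{k+1})\le f(x_k)-c\,\epsilon\|s_k\|,\tag{3.7}$$
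*and a point satisfying (1.1) is reached after at most*
$$4+2\log_2\Big(1+\frac{3L\Delta}{\epsilon^2}\Big)+\frac{6\Delta}{c\,\epsilon R}\tag{3.8}$$
*steps. In particular, taking $F_x=f$ and $R=\infty$, logarithmically many steps suffice.*

**Proof.** Let $\tau=\epsilon/2$ and $\ell_j=\min\{2^j\epsilon/L,\,cR\}$. We proceed in rounds $j=0,1,\dots$, and stop at the first iterate satisfying (1.1). Round $j$ starts at an iterate $x$ and applies Lemma 3.3 to $F_x$, with $\ell=\ell_j$ and $\ell'=\ell_{j+1}$. Since $10^6\ell_j\le R$, the round takes place in $B(x,R)$. If the first conclusion of the lemma holds, then (1.1) follows from (3.6), and the round is the last one.

We check that the lemma applies. At the start of a round we have $\|\nabla f(x)\|>\epsilon$, so every model that is accurate at $x$ has gradient norm above $\tau$ there. By Assumption 3.1, the point $x_0+\ell_0v_f(x_0)$ is a $(1,\ell_0)$-target of $f$ at $x_0$. For $j\ge1$, the previous round supplies a $(2a,\ell_j)$-target of the previous model.

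In both cases, the gradient of the function having the target differs from $\nabla F_x$ by at most $4\cdot10^{-8}\tau$ on the segment from $x$ to the target. Passing to $F_x$ changes the unit vector at $x$ by at most $8\cdot10^{-8}$, by (3.1). It changes the difference of function values by at most $4\cdot10^{-8}\tau\ell_j$. The same point is thus an $(a,\ell_j)$-target of $F_x$.

In the same way, a move $s$ for $F_x$ makes a cosine of at least $b/3-4\cdot10^{-8}>c$ with $-\nabla f$. It decreases $f$ by at least $(b/2-10^{-8})\epsilon\|s\|>c\,\epsilon\|s\|$. This proves (3.7).

Every round but the last decreases $f$ by at least
$$\tau\ell_j-10^{-8}\epsilon\cdot10^6\ell_j\ge\epsilon\ell_j/3 .$$
Among these rounds, those with $\ell_j<cR$ satisfy $2^j\le3L\Delta/\epsilon^2$, so there are at most $1+\log_2(1+3L\Delta/\epsilon^2)$ of them. There are at most $3\Delta/(c\epsilon R)$ with $\ell_j=cR$. Adding the last round and counting two steps per round gives (3.8). ∎

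We now return to Algorithm 1.

**Corollary 3.1.** *Let Assumptions 3.1 and 3.2 hold. Consider Rule (F) with $\mu\le10^{-6}$, and let $q\le\min\{p,1\}$. If $q=p$, suppose that $\kappa/\sigma>2\cdot10^6$.*

1. *There are candidates and stepsizes for which Algorithm 1 stops within $\mathcal O(\epsilon^{-(1+q)})$ iterations.*
2. *Suppose that the $r$th derivative of $f$ is $L_r$-Lipschitz continuous, with $r\ge1$. Then candidates and stepsizes can be chosen from the derivatives of order at most $r$ at the iterates, so that Algorithm 1 stops within $\mathcal O(\epsilon^{-1-\max\{q,1/r\}})$ iterations.*

*In both cases, no restart occurs if $q=p$, and $\mathcal O(1)$ restarts occur if $q<p$.*

**Proof.** For the first statement, take $F_x=f$ and $R=\epsilon^q/2$. For the second, let $F_x$ be the Taylor polynomial of degree $r$ at $x$, and take
$$R=\min\big\{\epsilon^q/2,\ (10^{-8}\epsilon/L_r)^{1/r}\big\}.$$
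Taylor's theorem gives (3.6). In both cases, (3.8) has the announced order.

Given a step $s_k$ from Theorem 3.1, define $d_k$ by (2.3) with $u=s_k$, and let $\alpha_k=\|s_k\|/\|d_k\|$. Then $\alpha_k\le1$ because $\|d_k\|\ge\epsilon^q/2$, and (2.1) holds. The candidate passes the test whenever $2\sigma\|g_k\|^{p-q}<c\kappa$, which is always true if $q=p$.

If $q<p$, this inequality can fail only when $\|g_k\|$ is at least a constant independent of $\epsilon$. In that case, take $d_k=-g_k$ and $\alpha_k=\min\{1,1/L\}$, then begin the construction anew. Such a step decreases $f$ by at least $\alpha_k\|g_k\|^2/2$. It therefore satisfies (2.1) and occurs $\mathcal O(1)$ times. Each of the resulting $\mathcal O(1)$ phases obeys (3.8). ∎

These results count iterations and derivative evaluations only. The steps come from global optimization problems involving the model, and we do not bound their arithmetic cost.

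### 3.3 Results for the backtracking line search

We turn to Rule (A) and the explicit candidate of Section 2.2, whose notation we keep.

**Lemma 3.4.** *Let $u$ be given by (2.4), and let $m=-g^{\mathrm T}u$. Then*
$$m\le u^{\mathrm T}Hu\le2m,\qquad\|g+Hu\|\le3\delta G,\qquad\cos(u)\ge\delta/3,$$
$$\lambda\|u\|^2\le9m,\qquad\delta G\le\lambda\|u\|\le2G .$$

**Proof.** Write $g'=g_{(\lambda_0,\lambda)}$, $\gamma=\|g_{\{\lambda\}}\|$ and $E=g^{\mathrm T}H^\dagger g_{[\lambda,\infty)}\ge\gamma^2/\lambda$. The choice of $\lambda$ gives $\|g'\|^2\le\delta^2G^2\le\|g'\|^2+\gamma^2$. We have
$$m=E+\frac{\|g'\|^2+\delta G\gamma}{\lambda},\qquad u^{\mathrm T}Hu=E+\frac{2\delta G\gamma+\delta^2G^2}{\lambda}+\frac{g'^{\mathrm T}Hg'}{\lambda^2}.$$
Since $0\le g'^{\mathrm T}Hg'\le\lambda\|g'\|^2$, it follows that $m\le u^{\mathrm T}Hu\le2m$. It also follows that $m\ge\delta^2G^2/\lambda$, whence
$$\|u\|\le\sqrt{E/\lambda}+\frac{2\delta G}{\lambda}\le3\sqrt{m/\lambda}\le\frac{3m}{\delta G}.$$
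This gives the bounds on $\cos(u)$ and on $\lambda\|u\|^2$.

Next, $g+Hu=g_{(-\infty,\lambda_0]}+(I-H/\lambda)g'-\delta Ge$, and each of these three terms has norm at most $\delta G$. Finally, $\delta G\le\lambda|e^{\mathrm T}u|\le\lambda\|u\|\le G+2\delta G$. ∎

We now show that each iteration either contracts the gradient or takes a long step. This alternative is familiar from regularized Newton methods [10, 15]. Here it has to hold under an angle condition, and for a stepsize that we do not control. A subscript $+$ refers to the next iterate.

**Lemma 3.5.** *There are constants $c_1,C_1>0$, depending only on $\eta$, $\theta$ and $M$, such that the step $s$ of every iteration of flat or Newton type satisfies one of the following:*

- *(a) the iteration is of Newton type and $G_+\le(1-\omega/2)G$;*
- *(b) $\|s\|\ge c_1G^{\bar q}$, and if the next iteration is of Newton type, then*
$$G_+\le C_1\big(G+\lambda_0\|s\|+\|s\|^2\big).\tag{3.9}$$

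**Proof.** Let $\rho=G/\lambda_0=G^{\bar q}/A$. Since $G\le1$, we have
$$\lambda_0\ge A\sqrt G,\qquad\lambda_0\ge A^2\rho,\qquad\rho^2\le G/A^2,\qquad\|d\|\ge4\rho.\tag{3.10}$$

*Flat type.* The unit direction $\hat u$ satisfies $g^{\mathrm T}\hat u\le-\delta G$ and $\hat u^{\mathrm T}H\hat u\le\lambda_0$. For $t\le\rho$, Taylor's theorem and $M\rho\le\lambda_0$ give
$$f(x+t\hat u)\le f(x)+t\,g^{\mathrm T}\hat u+\lambda_0t^2 .$$
Every length $t<(1-\eta)\delta\rho$ is therefore acceptable, so $\|s\|\ge\theta(1-\eta)\delta\rho$.

It remains to prove the implication in (b). Suppose that
$$4\big(G+\lambda_0\|s\|+M\|s\|^2\big)<G_+\le\bar G .$$
We show that the next iteration is of flat type. Write $g_+=w+w'$ with $w=Hs_{(-\infty,0]}$. Then $\|w'\|\le G+\lambda_0\|s\|+M\|s\|^2/2\le G_+/4$, and $\|w\|\le5G_+/4$. Moreover,
$$\|H_+-H\|\le M\|s\|\le\tfrac12\sqrt{MG_+}\le\lambda_{0,+}/5 .$$
Let $P$ be the spectral projector of $H_+$ on $(\lambda_{0,+},\infty)$, and let $Q$ be that of $H$ on $(-\infty,0]$. The Davis–Kahan theorem [9] states that $\|PQ\|\le\|H_+-H\|/\lambda_{0,+}$. Since $Qw=w$, we get $\|Pg_+\|\le G_+/2$. Hence $\|(I-P)g_+\|\ge\delta G_+$, as required.

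*Newton type.* Write the trial steps as $tu$. By Lemma 3.4, $\|u\|\le2\rho$, so the first trial has $t\ge2$. Call $t$ *small* if $6Mt\|u\|\le\eta\lambda$. By (3.10) and $A^2\ge24M/\eta$, every $t\le2$ is small.

For small $t$, the bound $\lambda\|u\|^2\le9m$ shows that the Taylor remainder $Mt^3\|u\|^3/6$ is at most $\eta t^2m/4$. Thus
$$f(x+tu)-f(x)=-tm+\tfrac12\zeta t^2m\quad\text{for some }\zeta\in[1-\eta/2,\ 5/2],$$
and the Armijo inequality reads $\zeta t<2(1-\eta)$. It holds for all $t\le(1-\eta)/2$, so the accepted value satisfies $t\ge\omega$.

If the accepted value is small, then $t<2(1-\eta)/(1-\eta/2)\le2-\omega$. Hence
$$G_+\le|1-t|G+t\|g+Hu\|+\tfrac M2t^2\|u\|^2\le\Big(1-\omega+6\delta+\frac{8M}{A^2}\Big)G\le\Big(1-\frac\omega2\Big)G,$$
which is (a).

Otherwise, $\lambda<6M\|s\|/\eta$, and (3.10) gives $\|s\|\ge\rho$. By Lemma 3.4,
$$\|Hs\|\le2tG\le\frac{2\lambda\|s\|}{\delta}\le\frac{12M}{\eta\delta}\|s\|^2 .$$
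Since $G_+\le G+\|Hs\|+M\|s\|^2/2$, we obtain (b). ∎

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold, and suppose that $\nabla^2f$ is $M$-Lipschitz continuous. Let $q\le\min\{p,1\}$, with $\kappa/\sigma>144/\omega$ if $q=p$. Then Algorithm 1, with Rule (A) and the candidates of Section 2.2, stops within*
$$\mathcal O\big(\epsilon^{-\max\{1+q,\,3/2\}}\big)$$
*iterations, of which $\mathcal O(1)$ are restarted.*

**Proof.** Candidates of flat or Newton type have cosine at least $\delta/3$. They pass the test by (2.3) and the choice of $\bar G$. By [6, Lemma 3.2], an iteration of gradient type decreases $f$ by at least $\eta\min\{1,2(1-\eta)\theta/L\}\bar G^2$. There are thus $\mathcal O(1)$ such iterations.

Call an iteration of flat or Newton type *long* if it satisfies (b), and *contracting* otherwise. For a long iteration, let $X=G\|s\|/\epsilon^{1+\bar q}\ge c_1$. This iteration decreases $f$ by at least $\eta\delta G\|s\|/3$, so
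$$\sum_{\text{long}}X\le\frac{3\Delta}{\eta\delta}\,\epsilon^{-(1+\bar q)}.\tag{3.11}$$
In particular, the number of long iterations is $\mathcal O(\epsilon^{-(1+\bar q)})$.

Group the contracting iterations into maximal runs. By (a), a run that starts with gradient norm $G'\le1$ has length at most $1+(2/\omega)\log(G'/\epsilon)$. Only $\mathcal O(1)$ runs start at $k=0$ or after an iteration of gradient type. Together they contribute $\mathcal O(1+\log(1/\epsilon))$ iterations.

Any other run follows a long iteration, to which (3.9) applies. For that iteration,
$$\frac G\epsilon\le\frac X{c_1},\qquad\frac{\lambda_0\|s\|}{\epsilon}=AX\Big(\frac\epsilon G\Big)^{\bar q}\le AX,\qquad\frac{\|s\|^2}{\epsilon}\le X^2\epsilon^{2\bar q-1}\le X^2 .$$
Hence $G'/\epsilon=\mathcal O(X^2)$, and the run has length $\mathcal O(X)$. Summing by means of (3.11) gives the result. ∎

## 4 Lower bounds

The bounds of this section hold for every choice of candidates, including choices made with complete knowledge of $f$.

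### 4.1 Role of the exponents

**Theorem 4.1.** *Let $\epsilon\le1/4$, $f(x)=-\sin(4\epsilon x)$ and $x_0=0$, so that $f$ and all its derivatives are bounded by $1$. Under either stepsize rule, Algorithm 1 needs at least*
$$\kappa^{-1}(4\epsilon)^{-1-\min\{q,1\}}$$
*iterations. If $q>p$ and $4\epsilon\le(\sigma/\kappa)^{1/(q-p)}$, it needs at least $(4\epsilon)^{-2}$ iterations.*

**Proof.** On the interval $|x|\le1/(4\epsilon)$, we have $2\epsilon<|f'(x)|\le4\epsilon$. The method must leave this interval, and every step taken from it has length at most $\max\{4\epsilon,\kappa(4\epsilon)^q\}$. This proves the first bound.

If $q>p$, then (2.2) shows that a direction can pass the test only if
$$\|g\|>(\sigma/\kappa)^{1/(q-p)}.\tag{4.1}$$
All steps taken from the interval are then restarted, and have length at most $4\epsilon$. ∎

### 4.2 Role of the angle

We now show that the cosine in Theorem 3.1 cannot be taken close to one. As in the chain constructions of [3], our example activates its coordinates one after another. Its difficulty, however, does not come from hidden information.

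**Theorem 4.2.** *For every $\mu>0$, there are $\vartheta,c_2>0$ with the following property. For each $\epsilon\in(0,1)$, there are a function $f$ and a point $x_0$ satisfying Assumptions 3.1 and 3.2, with $L$ and $\Delta$ bounded by absolute constants, such that any sequence obeying (2.1) and*
$$\Big\|\frac{s_k}{\|s_k\|}+\frac{g_k}{\|g_k\|}\Big\|\le\vartheta\tag{4.2}$$
*needs at least $c_2\epsilon^{-2}$ steps to satisfy (1.1).*

**Proof.** *Construction.* Define successively
$$C_0=7000,\qquad D=1+204/\mu,\qquad C=D^2+2+204\,C_0(1+D),$$
$$\lambda=\big(C_0(1+\sqrt C)\big)^{-2},\qquad\vartheta=\lambda^2/2,\qquad T=\lceil\epsilon^{-2}\rceil .$$
Let $\psi(t)=\cos^2(\pi t/2)$ for $|t|\le1$, and $\psi(t)=0$ otherwise. Let $\chi(z)=z$ for $z\le T$, and $\chi(z)=T+\tanh(z-T)$ otherwise. For $z\in\mathbb R$ and $y=(y_0,\dots,y_T)$, set
$$W=\sum_{i=0}^T\Big[\frac\lambda2y_i^2+\frac12(|y_i|-1)_+^2\Big],\qquad P=\sum_{i=0}^T\psi(z-i)\sin y_i,$$
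$$U=W-P,\qquad F(z,y)=U-12\chi(z).$$

At most two terms of $P$ are nonzero at any point. We have $|P|\le1$, $\|\nabla_yP\|\le1$ and $|\partial_zP|\le\pi$, and $\nabla F$ has an absolute Lipschitz constant. The function $W$ is $\lambda$-strongly convex, with a $2$-Lipschitz gradient and minimum $0$, so $2\lambda W\le\|\nabla W\|^2\le4W$. Writing $G=\|\nabla F\|$, we obtain for $z\le T$
$$8\le-\partial_zF\le16,\qquad\sqrt{\lambda W}-1\le G\le17+2\sqrt W.\tag{4.3}$$

Take $f(x)=\epsilon^2F(x/\epsilon)$ and $x_0=0$. Then $\Delta\le\epsilon^2(12T+13)\le37$. From now on we use the variables of $F$. Condition (2.1) becomes $F_+\le F-\mu\|s\|$, and (1.1) requires $z>T$ by (4.3).

*Invariant.* We prove by induction that, as long as $z\le T$, the iterates satisfy $z\ge0$ and
$$U\le\frac C\lambda-1,\qquad|y_i|\le\frac12+\frac17(z-i+1)_+\quad\text{for all }i\ge z-\tfrac12 .\tag{4.4}$$
This is true at the origin. Suppose that it holds at the current iterate. Then $W\le C/\lambda$, and so
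$$G\le C_0(1+\sqrt W)\le1/\lambda.\tag{4.5}$$
By (4.2), the step has the form $s=\alpha(-\nabla F+w)$, with $\alpha=\|s\|/G$ and $\|w\|\le\vartheta G\le\lambda/2$. Hence $7\alpha\le z_+-z\le17\alpha$. Since $\chi(z_+)\le z_+$, the decrease condition gives
$$U_+\le U+\alpha(204-\mu G).\tag{4.6}$$

*Bound on $\alpha$.* Let $i$ be an integer nearest to $z$. Then $\psi(z-i)\ge1/2$, and $|y_i|\le1$ by (4.4). The coordinate $y_i$ thus increases by at least $\alpha(\frac12\cos1-\frac32\lambda)\ge\alpha/4$. Combining this with (4.6), we get
$$\frac{\alpha^2}{32}-\frac\alpha2\le\frac12\Big(\frac\alpha4-2\Big)_+^2\le W_+\le W+2+204\alpha .$$
Therefore $\alpha\le C_0(1+\sqrt W)$, and $\alpha\lambda\le1$ by (4.5).

*Induction step.* If $G\ge204/\mu$, then $U_+\le U$ by (4.6). Otherwise, $W\le D^2/\lambda$ by (4.3), and
$$U_++1\le W+2+204\,C_0(1+\sqrt W)\le C/\lambda .$$
This proves the first part of (4.4) at the next iterate.

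For the second part, let $i\ge z_+-\frac12$. Then $|y_i|\le1$, and the new value of this coordinate is
$$(1-\alpha\lambda)y_i+\alpha w_i+\alpha\psi(z-i)\cos y_i .$$
Its modulus is at most $\frac12+\frac17(z-i+1)_++\alpha\psi(z-i)$. The last term vanishes if $z\le i-1$, and is at most $(z_+-z)/7$ otherwise. Thus (4.4) is preserved.

It follows that $z$ increases by at most $17/\lambda$ per step until it exceeds $T$. The result holds with $c_2=\lambda/17$. ∎

Theorem 4.2 applies to Algorithm 1 when $p=q$ and $\sigma/\kappa\ge1-\vartheta^2/2$, because (2.2) then implies (4.2). It also covers Rule (A), whose steps then satisfy (2.1) with $\mu=\eta/2$. A lower bound on $\kappa/\sigma$ is therefore necessary in the first part of Corollary 3.1.

### 4.3 Interpretation of the complexity bounds

Table 1 gathers our results.

| Parameters | Rule (A), Hessians | Rule (F), derivatives of order $\le r$ | Rule (F), $f$ known |
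|---|---|---|---|
| $q>p$ | $2$ | $2$ | $2$ |
| $q<p$, or $q=p$ with $\kappa/\sigma$ large | $\max\{1+q,\,3/2\}$ | $\max\{1+q,\,1+1/r\}$ | $1+q$ |

*Table 1: Best exponent of $1/\epsilon$ for Algorithm 1, with $q\le1$ and $\mu\le10^{-6}$. The highest derivative used is assumed Lipschitz continuous. The last column requires only Assumptions 3.1 and 3.2.*

The first row is attained by gradient descent. The terms $2$ and $1+q$ are optimal by Theorem 4.1.

The term $1+1/r$ is optimal among methods that make a bounded number of oracle calls per iteration. Indeed, in high dimension any algorithm needs a multiple of $\Delta L_r^{1/r}\epsilon^{-1-1/r}$ calls to an oracle returning all derivatives at a point [3]. The hard functions in that result also satisfy Assumption 3.1 uniformly in $\epsilon$. In Theorem 3.2, backtracking uses logarithmically many function values per iteration, so the same bound shows that the exponent $3/2$ is optimal.

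The orders tabulated in [6] correspond to $q=(1+p)/2$. For $p<1$, these parameters belong to the first row of Table 1. By (4.1), every iteration is then restarted once the gradient falls below a threshold that does not depend on $\epsilon$. The bounds of [6] remain valid, but no method realizes their more optimistic term.

The same orders are realized on the diagonal $q=p$. The orders $\epsilon^{-7/4}$ and $\epsilon^{-3/2}$ follow from Theorem 3.2, while $\epsilon^{-5/4}$ and $\epsilon^{-1}$ follow from Corollary 3.1. The diagonal also preserves the purpose of the safeguard: for $p=q\le1$, the analysis of [6] gives $\mathcal O(\epsilon^{-2})$ iterations under Rule (A), whatever the candidates. For $\eta=\theta=1/2$, Theorem 3.2 requires $\kappa/\sigma>1152$. The experiments of [6] use these values of $\eta$ and $\theta$ with $\kappa/\sigma=10^4$, so their constants are covered.

## 5 Conclusion

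We have studied the best complexity compatible with the restart condition (1.2). For $q>p$, the condition reduces every method to gradient descent at small gradients. For $q\le p$ and a sufficiently wide angle, a method that selects its stepsizes is limited only by the bound on the length of its directions and by the information available to it. In particular, a uniform angle condition is compatible with the optimal complexity at every order of smoothness. A narrow angle condition can instead force order $\epsilon^{-2}$ steps on a fully known function.

Two questions remain open. Our results below the order $\epsilon^{-3/2}$ use Rule (F), and we do not know whether they extend to the Armijo inequality with a fixed parameter. In addition, Theorems 3.1 and 4.2 leave a wide range of cosines undecided. We do not know whether the passage from logarithmic to polynomial complexity occurs at a single critical angle.
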